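# Replica Zeros and the de Almeida–Thouless Point of the ±J Ising Spin Glass on Cayley Trees with Non-Integer Boundary Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the zeros of the moment $[Z^n]$ of the $\pm J$ spin glass on a Cayley tree in the limit $\beta\to\infty$, $n\to0$ with $y=\beta n$ fixed. Obuchi, Kabashima and Nishimori, who used integer fields, concluded that these zeros do not detect the de Almeida–Thouless (AT) instability. We show that the conclusion depends on this choice of fields. Let the boundary fields be i.i.d. and symmetric, with finite exponential moments, and let $0<|h|<1$ have positive probability. For odd coordination number $c$, exclude the case in which $|h|$ is a constant in $[1/2,1)$. We prove that the zeros accumulate at the zero-temperature AT point of the Bethe lattice for $c=3$, for every even $c$, and, if the probability of $|h|<1$ is small enough, for every odd $c\ge5$. In the first two cases this is their largest real accumulation point. For $c=3$ the point is $y=\log2$, which corrects an earlier value, and the condition on the fields is also necessary. With fields $\pm1$, a disc around the AT point is free of zeros for every $c$.

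## 1. Introduction

The replica method obtains the free energy of a disordered system by continuing the moments $[Z^n]$ from integer $n$ towards $n=0$. This continuation can fail in the thermodynamic limit. In the spirit of Yang and Lee [2], one can look for the failure by following the complex zeros of $[Z^n]$, called replica zeros (RZs). For the discrete random energy model, Ogure and Kabashima [3] found that RZs approach the real axis at the point of one-step replica symmetry breaking (RSB). Full RSB sets in through a different mechanism, the AT instability [4].

Obuchi, Kabashima and Nishimori [1] looked for this instability among the zero-temperature RZs of the $\pm J$ model on Cayley trees. For coordination number $c=3$, all the zeros they computed lay on the line $\operatorname{Im}y=\pi/2$. On other trees the zeros approached real points, but these did not match their values of the AT point. They concluded that the RZs of trees do not reflect the instability, and this view was maintained in later work [5,6]. Subsequent studies of zeros on trees and random graphs, such as [7,8], concern the physical parameters rather than the replica number.

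In the calculations of [1] all cavity fields are integers. We ask what happens to the RZs when the boundary fields are not multiples of the coupling. The question has a precedent in the cavity method. Kwon and Thouless [9] found that an integer solution can be unstable towards real-valued fields. Mézard and Parisi [10] interpreted such an instability as a sign of RSB, and Castellani, Krzakala and Ricci-Tersenghi [11] found that the two thresholds coincide in a model with ferromagnetic bias. These works concern fixed points of the cavity equations, not zeros.

We prove that non-integer fields bring the RZs to the real axis exactly at the AT point. For $c=3$ and even $c$, this holds for every symmetric boundary law with finite exponential moments whose non-integer part survives the first generation of the tree. For odd $c\ge5$ we also need weak fields, $|h|<1$, to be rare.

There are two obstacles. The recursion acts on a space of measures, so the one-variable complex dynamics used for zeros on trees [12] is not available. Also, the non-integer fields cancel from the finite-size correction of the moment at first order. We show that the second-order term has a definite sign, and then apply an argument with subharmonic functions. The use of such functions to link zero-freeness with exponential decay goes back to Penrose and Lebowitz [13].

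Section 2 derives the recursion and the AT condition. Section 3 gives the results, section 4 discusses them, and section 5 is a summary. The convergence of the recursion and a lemma of potential theory are proved in the appendices.

## 2. Formulation

### 2.1. Replica zeros with general boundary fields

The origin of the Cayley tree of depth $L$ has $c\ge3$ neighbours. Every other site at distance less than $L$ has $d=c-1$ descendants, and the sites at distance $L$ form the boundary. The number of bonds is $N_B$, and the Hamiltonian is

$$H=-\sum_{\langle i,j\rangle}J_{ij}S_iS_j-\sum_{i\in\text{boundary}}h_iS_i .$$

The $J_{ij}$ are independent uniform signs. The $h_i$ are independent of them and of each other. Their common law $P$ is always assumed symmetric, with all exponential moments finite. In the limit $\beta\to\infty$ with $\beta n=y$, the moment becomes the entire function

$$\Xi_L(y)=[e^{-yE_g}],$$

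where $E_g$ is the ground-state energy. Its zeros are the RZs.

We call $P$ **incommensurate** if $P(0<|h|<1)>0$ and, when $c$ is odd, $|h|$ is not almost surely equal to a constant in $[1/2,1)$. Examples are Gaussian fields, fields $\pm1/3$, and any proper mixture of fields $\pm1$ and $\pm1/2$.

### 2.2. The Bethe–Peierls recursion

Put $\operatorname{cl}(h)=\max(-1,\min(1,h))$ and $\Psi(h)=e^{y(|h|-1)_+}$. For $|u|\le1$,

$$|h+u|=(|h|-1)_++|\operatorname{cl}(h)+u| .\tag{1}$$

Consider a branch that starts with a bond $J$ from a fixed spin $S$ to a site at distance $l$ from the boundary. By (1) with $u=JS$ and induction, its minimal energy is $-(\text{number of bonds})-a-Su$, where

$$u=J\operatorname{cl}(h),\qquad a=(|h|-1)_++\sum_i a_i,\qquad h=\sum_i u_i .$$

The sums run over the $d$ sub-branches. For $l=0$ there are no sub-branches and $h$ is the boundary field.

Let $\nu_l(\cdot)=[e^{ya};\,u\in\cdot\,]$ be the weighted law of the cavity bias $u$. It is a symmetric measure on $[-1,1]$. If $\mathcal C\rho$ denotes the image of $\Psi\rho$ under $\operatorname{cl}$, then

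$$\nu_0=\mathcal CP,\qquad \nu_{l+1}=F(\nu_l):=\mathcal C(\nu_l^{*d}),\tag{2}$$

$$\Xi_{l+1}=e^{yN_B}Y(\nu_l),\qquad Y(\nu):=\int e^{y|h|}\,\nu^{*c}(dh).\tag{3}$$

Measures carry the total variation norm. For $y\ge0$ we have $\|\nu_l\|^d\le\|\nu_{l+1}\|\le e^{(d-1)y}\|\nu_l\|^d$. Hence $g(y)=\lim d^{-l}\log\|\nu_l\|$ exists and is locally bounded, and $0\le d^lg-\log\|\nu_l\|\le y$. Since $\|\nu_l\|^c\le Y(\nu_l)\le e^{cy}\|\nu_l\|^c$,

$$|\log Y(\nu_l)-c\,d^lg(y)|\le cy .\tag{4}$$

**Lemma 1.** *Let $y$ be real. If $P$ is incommensurate, every $\nu_l$ charges $\{0<|u|<1\}$, and $\nu_l$ has atoms at $\pm1$ for large $l$. Otherwise $\nu_1$ is supported on $\{0,\pm1\}$.*

*Proof.* Let $\Sigma_l$ be the support of $|u|$ under $\nu_l$. For odd $d$, cancelling summands in pairs gives $\Sigma_l\subset\Sigma_{l+1}$.

For even $d$, the set $\Sigma_{l+1}$ contains $0$ and $|u-u'|$ for all $u,u'\in\Sigma_l$. The property of containing a point of $(0,1)$ and a second point is therefore inherited. If $\Sigma_0=\{u\}$, then $\Sigma_1$ has this property when $0<u<1/2$, and lies in $\{0,1\}$ when $u\ge1/2$.

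Finally, $\max\Sigma_l$ is multiplied by $d$ until clipping creates atoms at $\pm1$, and these persist. ∎

We normalize a measure with atoms at $\pm1$ as

$$\hat\nu=\tfrac12(\delta_1+\delta_{-1})+b\,\delta_0+f .$$

Here $f$ lives on $\{0<|u|<1\}$ and has mass $q$, and we put $m=b+q$. We write $F(\hat\nu)=A\hat\nu^+$, so that the superscript $+$ marks the next generation.

Let $x=e^y$ and $\kappa=\cosh y$. For a sum $W_j$ of $j$ independent signs, define

$$\omega_j=\max_s\Pr(W_j=s),\quad z_j=\Pr(W_j=0),\quad e_j=E|W_j|,\quad M_j=E[x^{|W_j|-1};W_j\ne0].$$

Then $\omega_{2i-1}=\omega_{2i}=z_{2i}$ and $e_j=j\omega_{j-1}$. Conditioning on $W_j$ gives

$$e_{j+1}=e_j+z_j,\qquad M_{j+1}=\kappa M_j+z_j-(\omega_j-z_j)/x .\tag{5}$$

To a sequence $s_j$ we attach the polynomial $\sum_k\binom dk t^ks_{d-k}$. Let $\Omega$, $U$, $V$ and $M$ be the polynomials of $\omega_j$, $z_j$, $\omega_j-z_j$ and $M_j$, so that $\Omega=U+V$. If a polynomial $Q$ belongs to $s_j$, then $Q'$ belongs to $js_{j-1}$ and $dQ-tQ'$ belongs to $js_j$. Thus $\Omega'$ belongs to $e_j$, and

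$$V'+tU'=dU,\qquad(1+t)\Omega''=d\Omega'-U',\qquad(\kappa+t)M'=dM-U'+V'/x .\tag{6}$$

**Lemma 2.** *For $y>0$ and a positive measure $\hat\nu$,*

$$Aq^+\le\Omega(m)-\Omega(b),\qquad Am^+\le\Omega(m)-V(b),\qquad A\ge M(m)-V(m)+V(b).\tag{7}$$

*Moreover, as $q\to0$, locally uniformly in $b$ and $y$,*

$$Af^+=U'(b)f+V'(b)\check f+O(q^2),\qquad Ab^+=U(b)+O(q^2),\qquad A=M(b)+\ell+O(q^2).\tag{8}$$

*Here $\check f$ is the image of $f$ under the involution $u\mapsto u-\operatorname{sgn}u$, and $\ell$ is a bounded linear functional of $f$ with $\ell\ge q\,(M'(b)-V'(b))$.*

*Proof.* Expand $\hat\nu^{*d}$ according to the number $k$ of summands different from $\pm1$. Call their sum $R$. The other $j=d-k$ summands add up to $W_j$. The values of $W_j$ are two units apart, so $\Pr(|W_j+R|<1)\le\omega_j$ for every $R$.

The terms without $f$ contribute $U(b)$ to $Ab^+$ and $M(b)$ to $A$. The other terms put mass at most $\Omega(m)-\Omega(b)$ in $(-1,1)$. This gives the first two inequalities. Since $\Psi$ is convex and $R$ is symmetric, Jensen's inequality gives $A+Am^+\ge M(m)+U(m)$, and the third follows.

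The terms with exactly one factor $f$ put the measure $U'(b)f+V'(b)\check f$, of mass $q\Omega'(b)$, in $(-1,1)$. By Jensen's inequality their total weight is at least $q(M'+U')(b)$, and $\ell$ is the part of it outside $(-1,1)$. All remaining terms are $O(q^2)$. ∎

### 2.3. The integer solution and the AT condition

When $f=0$ the recursion is $b^+=\phi(b)$, with $\phi=U/M$. A fixed point $t$ of $\phi$ gives the integer solution $\hat v=\frac12(\delta_1+\delta_{-1})+t\delta_0$ of the Bethe lattice.

We use the zero-temperature AT criterion of [1]. Change a bias at distance $G$ from the origin infinitesimally, inwards if it equals $\pm1$. Let $P_{G\to0}$ be the probability, in the ensemble weighted by $e^{-yE_g}$, that the change reaches the origin. The spin-glass susceptibility is proportional to $\sum_Gd^GP_{G\to0}$.

The changed bias is not an integer. It passes a site exactly when $|h|<1$ there, and then $\Psi(h)=1$. By the computation leading to (8), the side branches that let it pass have weight $\Omega'(t)/d$, whatever its value. The total weight is multiplied by $M(t)$ at each step, because $F(\hat v)=M(t)\hat v$. The factor from the origin is bounded above and below. Hence

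$$d^GP_{G\to0}\asymp\lambda^G,\qquad\lambda=\frac{\Omega'(t)}{M(t)},\tag{9}$$

and the AT condition is $\lambda=1$.

For even $c$ we use the fixed point $t_*=0$.

For odd $c$, a fixed point has $\lambda=1$ exactly when $t\Omega'=U$. The function $\zeta=tU'/U$ is increasing, with values in $[0,d)$, and (6) gives

$$t\Omega'/U=\zeta+t(d-\zeta).\tag{10}$$

The right side vanishes at $t=0$, has positive derivative on $(0,1]$, and is at least $d$ for $t\ge1$. So it equals $1$ at a unique point $t_*$, and $t_*<1/d$.

In both cases **the AT point $y_{AT}$ is the unique real root of**

$$M(t_*)=\Omega'(t_*).\tag{11}$$

Indeed, the left side increases strictly with $x$. It is smaller than the right side at $x=1$, and at least as large at $x=2$, because $2^{s-1}\ge s$ for positive integers $s$. Thus $0<y_{AT}\le\log2$. The first values are:

| $c$ | 3 | 4 | 5 | 6 |
|---|---|---|---|---|
| $y_{AT}$ | $\log2$ | $\frac12\log3$ | $\approx0.551$ | $\frac12\log\frac{\sqrt{105}-5}{2}$ |

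### 2.4. Remarks

Table 1 of [1], in the arXiv version used here, lists $0.54397$ for $c=3$ and $0.89588$ for $c=4$. The first value comes from normalizing the weight of each step separately for each incoming bias, whereas the weighted ensemble has one normalization for the whole path. The second value, $\frac12\log6$, results if a bias just below $1$ is counted as passing when the side branches sum to $-2$. That sum is in fact clipped.

There is an independent check on (9). With three-spin interactions the same count gives $M_d=2e_d$ at $t=0$. This yields $\log3$ for $c=4$ and $\frac12\log5$ for $c=6$, which are the thresholds for full RSB tabulated by Montanari and Ricci-Tersenghi [14]. We regard (11) as the two-spin form of their criterion.

## 3. Results

### 3.1. Location of the replica zeros

For each odd $c\ge5$, appendix B provides constants $\varepsilon_c,r_c>0$. We call $P$ **admissible** if it is incommensurate and, for odd $c\ge5$ only, also satisfies $P(|h|<1)\le\varepsilon_c$. We put $I_c=(y_{AT},\infty)$ if $c=3$ or $c$ is even, and $I_c=(y_{AT},y_{AT}+r_c)$ otherwise.

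**Theorem 1.** *Let $c\ge3$ and let $P$ be admissible. For every $r>0$ and all sufficiently large $L$, the moment $\Xi_L$ has a zero in $|y-y_{AT}|<r$.*

**Theorem 2.** *In each of the following cases, some disc around $y_1$ contains no zero of any $\Xi_L$.*

*(a) $c=3$ or $c$ is even, $P$ is incommensurate, and $y_1>y_{AT}$.*

*(b) $c\ge3$, the boundary fields are $\pm1$, and $y_1=y_{AT}$.*

*(c) $c=3$, $P$ is not incommensurate, and $y_1=\log2$.*

In particular, the RZs of the tree with $c=3$ accumulate at $\log2$ if and only if $P$ is incommensurate.

Theorem 1 rests on the exact form of the finite-size correction. Let $t(y)$ be the branch of fixed points through $t_*$, and let $\lambda(y)$ be its multiplier (9). Put $v=M(t)^{-1/(d-1)}\hat v$, so that $F(v)=v$.

**Theorem 3.** *Let $P$ be admissible and $y\in I_c$. There is $K=K(c,y,P)>0$ such that, as $l\to\infty$,*

$$\log\Xi_{l+1}(y)=yN_B+c\,d^lg(y)+\log Y(v)-(K+o(1))\,\lambda(y)^{2l}.\tag{12}$$

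We need the following facts about the recursion, which are proved in appendices A and B.

**Proposition 4.**

*(i) The branch $t(y)$ is analytic near $y_{AT}$ and on $I_c$, and $\lambda'(y_{AT})<0$. On $I_c$ we have $0<\lambda<1$, and for odd $c$ also $t>0$ and $|\phi'(t)|<\lambda$.*

*(ii) If $P$ is admissible and $y\in I_c$, then $q_l\to0$ and $b_l\to t(y)$.*

*(iii) If $c$ is odd and $y=y_{AT}$, then $|\phi'(t_*)|<1$, and the iterates of $\phi$ started at $0$ converge to $t_*$. For $c=3$ they do so from every $b\ge0$.*

### 3.2. The finite-size correction

*Proof of Theorem 3.* We first find the rate at which the biases converge. We then expand the moment to second order and determine the sign of the coefficient.

**Rate of convergence.** Put $\xi_l=(b_l-t,f_l)$. The normalized recursion is a quotient of continuous polynomials in $\xi$, so $\xi_{l+1}=\mathcal L\xi_l+O(\|\xi_l\|^2)$ with a bounded operator $\mathcal L$.

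For even $c$, (8) gives $\mathcal L=\lambda\,\mathrm{Id}$. For odd $c$, it shows that $\mathcal L$ is block triangular with three scalar diagonal blocks. They are $\lambda$ on $\{f=\check f\}$, $(U'-V')/M$ on $\{f=-\check f\}$, and $\phi'(t)$. The last two are smaller than $\lambda$ in modulus. In both cases $\lambda^{-j}\mathcal L^j$ converges in norm.

In the equivalent norm $\sup_j\lambda^{-j}\|\mathcal L^j\xi\|$ we have $\|\xi_{l+1}\|\le\lambda\|\xi_l\|(1+C\|\xi_l\|)$. Since $\xi_l\to0$, the decay is geometric. The product of the factors $1+C\|\xi_l\|$ then converges, so $\|\xi_l\|=O(\lambda^l)$. The nonlinear terms are $O(\lambda^{2l})$, and variation of constants shows that $\lambda^{-l}\xi_l$ converges.

By (8), $q_{l+1}=\lambda q_l(1+O(\lambda^l))$, and $q_l>0$ by Lemma 1. Therefore $\lim\lambda^{-l}q_l>0$.

Now put $w_l=e^{-d^lg}\nu_l$. Then $w_{l+1}=F(w_l)$ and

$$w_l=\hat\nu_l\prod_{j\ge0}A_{l+j}^{-d^{-j-1}} .$$

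It follows that $\eta_l=w_l-v$ satisfies $\lambda^{-l}\eta_l\to\eta$, where $\eta$ is a symmetric signed measure that charges the non-integers.

**Expansion of the moment.** Define the symmetric forms

$$\langle\rho,\rho'\rangle=\int e^{y|h|}\,d(\rho*\rho'),\qquad T(\rho_1,\dots,\rho_c)=\int e^{y|h|}\,d(\rho_1*\dots*\rho_c).$$

By (1), $T(\nu,\dots,\nu,\rho)=\langle F(\nu),\rho\rangle$ for measures on $[-1,1]$. Let $T_i(l)$ be the value of $T$ on $i$ copies of $\eta_l$ and $c-i$ copies of $v$. In particular $T_1(l)=\langle v,\eta_l\rangle$.

Expand $\langle w_{l+1},\rho\rangle=T(w_l,\dots,w_l,\rho)$ with $\rho=\eta_l$ and with $\rho=v$. This gives

$$\langle\eta_{l+1},\eta_l\rangle=d\,T_2(l)+O(\lambda^{3l}),$$

$$T_1(l+1)=d\,T_1(l)+\binom d2T_2(l)+O(\lambda^{3l}).$$

By the first equation, $T_2(l)=(\tau+o(1))\lambda^{2l}$ with $\tau=\lambda\langle\eta,\eta\rangle/d$. Since $T_1$ is bounded, the second can be solved backwards:

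$$T_1(l)=-\binom d2\frac{\tau+o(1)}{d-\lambda^2}\,\lambda^{2l}.\tag{13}$$

In particular $\langle v,\eta\rangle=0$. We obtain

$$Y(w_l)-Y(v)=c\,T_1(l)+\binom c2T_2(l)+O(\lambda^{3l})=\left(\frac{cd}{2}\,\frac{1-\lambda^2}{d-\lambda^2}\,\tau+o(1)\right)\lambda^{2l}.$$

By (3), it remains to prove $\langle\eta,\eta\rangle<0$.

**Sign of the coefficient.** Since $e^{y|h|}=2\cosh yh-e^{-y|h|}$, every symmetric signed measure $\rho$ on $[-1,1]$ satisfies

$$\langle\rho,\rho\rangle=2\left(\int\cosh(yu)\,\rho(du)\right)^2-\iint e^{-y|u-u'|}\,\rho(du)\,\rho(du').$$

The double integral is positive for $\rho\ne0$, because $e^{-y|h|}$ has a positive Fourier transform. Choose $s$ so that the first integral vanishes for $\rho=\eta-sv$. This $\rho$ is nonzero, since $v$ does not charge the non-integers. Hence $\langle\eta,\eta\rangle=\langle\rho,\rho\rangle-s^2\langle v,v\rangle<0$. ∎

### 3.3. Accumulation at the AT point

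The correction in (12) decays at an exponential rate that vanishes linearly at $y_{AT}$. The following lemma, proved in appendix C, shows that this requires zeros nearby.

**Lemma 5.** *Let $u_l$ be subharmonic near the closed unit disc and uniformly bounded above on it. Suppose that, for some $\gamma>0$,*

$$\limsup_l u_l(s)\le-\gamma\max(s,0)\qquad(-1<s<1).$$

*Then $\limsup_lu_l$ is bounded above by a negative constant in a neighbourhood of $0$.*

*Proof of Theorem 1.* Suppose that $Y(\nu_l)$ has no zero in a disc around $y_{AT}$ for infinitely many $l$. We consider only these $l$, and shrink the disc when needed. Take the holomorphic logarithms $\log Y(\nu_l)$ that are real on the real axis.

The modulus of $Y(\nu_l)=[e^{-y(E_g+N_B)}]$ is at most its value at $\operatorname{Re}y$. By (4) and the Borel–Carathéodory inequality, $|\log Y(\nu_l)|\le Cd^l$ on a smaller disc. By Vitali's theorem, $g$ extends holomorphically to that disc. By Proposition 4(i), so does $\log Y(v)$. Thus

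$$\Delta_l=\log Y(\nu_l)-c\,d^lg-\log Y(v)$$

is holomorphic, and $|\Delta_l|\le C'd^l$.

The functions $u_l=l^{-1}\log|\Delta_l|$ are therefore subharmonic and uniformly bounded above. On the real diameter, (4) gives $\limsup u_l\le0$. For real $y>y_{AT}$, Theorem 3 gives

$$\lim u_l(y)=2\log\lambda(y).\tag{14}$$

Since $\lambda'(y_{AT})<0$, Lemma 5 applies after rescaling the disc. It bounds the left side of (14) by a negative constant near $y_{AT}$. But the right side tends to $0$ as $y\downarrow y_{AT}$, a contradiction. ∎

### 3.4. Zero-free discs

*Proof of Theorem 2.* In case (a), the orbit at $y_1$ converges to $\hat v$, and $\mathcal L$ has spectral radius $\lambda<1$. The normalized recursion is holomorphic in $y$ and in the complex measure $\hat\nu$. In the adapted norm, it therefore maps a small ball around $\hat v$ into itself for all complex $y$ near $y_1$. We choose the ball so that $A\ne0$ and $Y(\hat\nu)\ne0$ on it.

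By continuity, there is an $l_0$ such that $\nu_{l_0}$ is a nonzero multiple of a point of this ball for all $y$ near $y_1$. Then $\Xi_{l+1}\ne0$ for $l\ge l_0$. The finitely many earlier moments are positive at $y_1$, so they do not vanish near it.

For odd $c$, cases (b) and (c) follow by the same argument in the one-dimensional space $f=0$, using Lemma 1 and Proposition 4(iii). The exception is $P=\delta_0$, where $\Xi_L=e^{yN_B}$. For even $c$ in case (b), $\hat\nu_l=\frac12(\delta_1+\delta_{-1})$ for every $l$. Both $A$ and $Y(\hat\nu_l)$ are then independent of $l$ and nonzero near $y_{AT}$. ∎

## 4. Discussion

### 4.1. Link to the AT instability

In the integer model the susceptibility describes the response to a change that is never made. A non-integer boundary field makes such a change, and its fractional part records how far the change has travelled. By (8) and (9), the density of non-integer biases is multiplied by the AT multiplier $\lambda$ in each generation, as long as it is small.

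Equation (13) shows that the finite-size correction is insensitive to this density at first order. Pairs of non-integer biases do contribute, with a fixed sign. The resulting term $\lambda^{2L}$ is a negative power of the number of spins, with an exponent that vanishes at the AT point.

For even $c$, a zero bias propagates with the same multiplier as a non-integer one, in agreement with observations in [11,14]. The point $\frac12\log3$, which the zeros for $c=4$ were seen numerically to approach in [1], is therefore the AT point. By Theorem 2(b), fields $\pm1$ alone do not produce that approach. For odd $c$ the integer solution is analytic at $y_{AT}$ and attracts nearby integer laws, so the accumulation is due to the non-integer fields.

### 4.2. Scope of the results

For odd $c\ge5$ we have not removed the condition $P(|h|<1)\le\varepsilon_c$. It enters only through Proposition 4(ii).

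Theorem 1 gives neither the number of zeros near $y_{AT}$ nor their speed of approach, and we do not prove that $g$ itself is non-analytic there. We also do not exclude further accumulation points below $y_{AT}$.

Finally, $y_{AT}$ is defined directly at zero temperature, as in [1]. We make no claim about the limit of the finite-temperature AT line, or about RSB on the tree itself.

## 5. Summary

The zero-temperature RZs of Cayley trees can locate the AT point. They accumulate there for every incommensurate boundary law when $c=3$ or $c$ is even, and for incommensurate laws with few weak fields when $c\ge5$ is odd. With fields $\pm1$ they stay away from it. The accumulation is forced by a finite-size correction to $\log\Xi_L$ that decays as the square of the AT multiplier per generation.

## Appendix A. Proposition 4 for $c=3$ and even $c$

**The case $c=3$.** Here $U=\frac12+t^2$, $V=t$ and $M=\frac x2+2t$. The fixed point $t$ is the positive root of $2t^2+xt=1$, and

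$$1-\lambda=\frac{x/2-1}{x/2+2t},\qquad\phi(b)-t=\frac{(b-t)^2}{x/2+2b}.$$

So $\phi'(t)=0$. For $x\ge2$ we have $t<1/2$, and hence $|\phi(b)-t|\le|b-t|/2$ for all $b\ge0$. This proves (i) and (iii).

Let $x>2$. By (7),

$$q^+\le q\,\frac{1+2b+q}{x/2+2b+q},\qquad m^+\le\frac{1/2+m+m^2}{x/2+m}.$$

The last expression is always at most $m+\frac12$, and it is at most $m$ when $m\ge1/(x-2)$. Thus $m_l$ is bounded, and $q_l\to0$ geometrically. Since $b^+=\phi(b)+O(q)$, also $b_l\to t$.

**The case of even $c$.** Here $t=0$ and $\lambda=e_d/M_d$, which gives (i).

Put $N_j=E\Psi(W_j)=M_j+z_j\ge1$ and $G_j=N_j-\omega_j$. Since $V(b)\ge V(0)=\Omega(0)$, (7) gives

$$m^+\le m\;\frac{e_d+\sum_{k\ge1}\binom dk m^k\,e_{d-k}/(k+1)}{M_d+\sum_{k\ge1}\binom dk m^k\,G_{d-k}} .$$

We show below that, for $y\ge y_{AT}$,

$$e_j\le(k+1)G_j\qquad(j=d-k,\ k\ge1).\tag{A.1}$$

For $y>y_{AT}$ we have $e_d<M_d$. The fraction is then continuous and less than $1$ on $[0,\infty)$, so $m_l\to0$. This proves (ii).

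As $G_j$ is nondecreasing in $y$, it suffices to prove (A.1) at $y_{AT}$. There $N_d=M_d=e_d$, and $x\le\sqrt3$ because $3^i\ge2i+1$. The case $j=0$ is trivial. For $k=1$, (5) gives $e_{d-1}=\kappa G_{d-1}<2G_{d-1}$.

Let $k\ge2$, and note that $G_j\ge(1-\omega_j)N_j$. For $1\le j\le6$ we have $e_j/(1-\omega_j)\le30/11<3$, which suffices.

For $j\ge7$ we have $1-\omega_j\ge93/128>0.72$, so it suffices to prove $e_j\le0.72(k+1)N_j$. We may assume $e_j>0.72(k+1)$. Then $d\ge e_j^2>(k+1)^2/2$.

Put $H_k=Ex^{|W_k|}$. From $\Psi(s+s')\le\Psi(s)x^{|s'|}$ we get $e_j\le e_d=N_d\le N_jH_k$. It remains to check that $H_k\le0.72(k+1)$.

For $k=2,3,4$, direct calculation gives $H_k\le2,\ 2.6,\ 3$ respectively. For $k\ge5$, put $s=k+1$ and use $\kappa^d\le H_d=xe_d\le\sqrt{3d}$. Since $\log(3d)/(2d)$ decreases with $d$,

$$k\log\kappa\le\frac{\log(3s^2/2)}{s}\le\frac{\log54}{6}<\log2 .$$

Hence $H_k\le2\kappa^k<4<0.72(k+1)$. ∎

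## Appendix B. Proposition 4 for odd $c\ge5$

We first examine the fixed point, and then show that the integer orbit from $b=0$ reaches it. Finally we construct a neighbourhood that traps non-integer orbits uniformly as $y\downarrow y_{AT}$. At $y_{AT}$ we use $t_*<1/d\le1/4$ and $1<\kappa\le5/4$.

**The fixed point.** At any fixed point $t$ of $\phi$, (6) gives

$$\frac{U'}M=\zeta,\qquad\frac{V'}M=t\sigma,\qquad\frac{M'}M=\sigma\theta,\qquad\phi'=\zeta-t\sigma\theta,\tag{B.1}$$

where $\sigma=d-\zeta$ and $\theta=(1+t/x)/(\kappa+t)\in(0,1)$.

At $(t_*,y_{AT})$, (10) gives $t\sigma=1-\zeta\in(0,1)$. Therefore $|\phi'(t_*)|<1$, and the implicit function theorem provides the analytic branch $t(y)$. Since $\partial_yM>0$, we have $t'(y_{AT})<0$. Along the branch $\lambda$ equals (10), so $\lambda'(y_{AT})<0$. This proves (i) for small $r_c$.

**The integer orbit at $y_{AT}$.** Put $\bar t=1/(d-1)\le1/3$ and $D=M-\Omega'$. By (6), $(1+t)D'\le dD+\Omega'$, so

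$$\big((1+t)^{-d}D\big)'\le(1+t)^{-d}\Omega' .$$

The right side is nonincreasing, again by (6). Integrating up to $t_*$, where $D=0$, gives $M\ge(1-1/d)\Omega'$ on $[0,t_*]$. Also $dU\le\Omega'$ there. Hence $\phi\le\bar t$ on $[0,t_*]$.

The ratio of the coefficients of $t^{k+2}$ and $t^k$ in $U$, for even $k$, is $(d-k)^2/((k+1)(k+2))$. This is at most the corresponding ratio for $\cosh(dt)$, so $\zeta\le dt\tanh(dt)\le dt$. At a fixed point in $(0,\bar t\,]$ we have $\theta\ge3/5$, and (B.1) gives

$$\phi'\le\zeta-\tfrac35\left(dt-\tfrac13\zeta\right)\le\tfrac35dt\le\tfrac45 .$$

Every zero of $\phi(t)-t$ in this interval is thus a downward crossing. So $t_*$ is the only one, and $\phi(t)<t$ on $(t_*,\bar t\,]$. In particular $\phi$ maps $[0,\bar t\,]$ into itself.

Next, $1/(t\phi(t))$ is the average over even $k=d-j$ of

$$\frac{M_j}{t\,\omega_j}+\frac{j}{k+1}\,\frac{M_{j-1}}{\omega_j},$$

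with weights proportional to $\binom dk t^k\omega_j$. The second term is absent for $j=0$. We have $M_{j+2}\ge M_j$, because $E\Psi(W_j)$ is nondecreasing in $j$ and $z_{j+2}\le z_j$. The averaged quantity therefore decreases in $k$ and in $t$, while increasing $t$ shifts the weights towards larger $k$. Thus $t\phi(t)$ is strictly increasing, and $\phi$ has no orbit of period two.

Coppel's theorem [15] states that if a continuous self-map of a compact interval has no orbit of period two, then every orbit converges to a fixed point. This proves (iii).

**A trapping neighbourhood.** Let $y$ be near $y_{AT}$, and put $t=t(y)$ and $s=b-t$. Put $p=\Omega''(t)/\Omega'(t)$, $\mu=M'(t)/M(t)$ and $\alpha=\ell/M(t)$. Lemma 2 gives, uniformly in $y$,

$$s^+=\phi'(t)\,s-t\alpha+O(s^2+q^2),$$

$$\log q^+\le\log q+\log\lambda+(p-\mu)s+\tfrac12pq-\alpha+O(s^2+q^2),$$

and $\alpha\ge q\sigma(\theta-t)-O(q|s|)$. Define

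$$\Phi=\log q+\frac{p-\mu}{1-\phi'}\,s+Bs^2,$$

with a constant $B$ to be chosen. The terms linear in $s$ cancel in its increment:

$$\Phi^+-\Phi\le\log\lambda+\frac{pq}2-\alpha\left(1+\frac{t(p-\mu)}{1-\phi'}\right)+B\big((s^+)^2-s^2\big)+O(s^2+q^2).$$

At $y_{AT}$, (6) and (B.1) give $p=\sigma/(1+t)$, $\mu=\sigma\theta$ and $1-\phi'=t\sigma(1+\theta)$. The bracket multiplying $\alpha$ then equals $(2+t)/((1+t)(1+\theta))$, which is positive. So the total coefficient of $q$ is at most

$$\frac{\sigma}{1+t}\left(\frac12-\frac{(2+t)(\theta-t)}{1+\theta}\right).$$

This is negative, because $\theta\ge1/(t+5/4)$ and $t\le1/4$ imply

$$\frac{(2+t)(\theta-t)}{1+\theta}\ge\frac{2+t}{t+9/4}\,\big(1-t(t+5/4)\big)\ge\frac89\cdot\frac58=\frac59 .$$

By continuity, the coefficient stays below a negative constant for $y$ near $y_{AT}$.

For small $s$ and $q$ we also have $|s^+|\le a|s|+Cq$ with $a<1$. Hence $(s^+)^2\le a's^2+C'q^2$ with $a'<1$. Choose $B$ large enough to absorb the error $O(s^2)$. Then choose a box $|s|,q\le\epsilon$ so small that the negative linear term absorbs all terms in $q^2$. In this box

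$$\Phi^+\le\Phi+\log\lambda .$$

Let $y\ge y_{AT}$, so that $\lambda\le1$. While an orbit started at time $l_0$ remains in the box, it satisfies $q_l\le C\lambda^{l-l_0}q_{l_0}$ and $|s_l|\le|s_{l_0}|+Cq_{l_0}$. So there is a smaller box, independent of $y$, from which orbits never leave the larger one. For $y>y_{AT}$ these orbits converge to $\hat v$.

Finally, $P(|h|<1)\le\varepsilon_c$ implies $m_0\le\varepsilon_c/(1-\varepsilon_c)$ for all $y>0$. By (iii), the orbit with $m_0=0$ and $y=y_{AT}$ enters the interior of the smaller box after finitely many steps. By continuity in $y$ and in the norm of $\hat\nu_0$, so does the orbit of $P$ for $y\in I_c$, if $\varepsilon_c$ and $r_c$ are small enough. This proves (ii). ∎

## Appendix C. Proof of Lemma 5

Put $\bar u=\limsup u_l$, and let $z$ satisfy $\operatorname{Im}z>0$ and $|z|=r\le1/2$. Consider the harmonic measure of the upper half of the unit disc, seen from $z$. It gives the semicircle mass $O(\operatorname{Im}z)$, and on the diameter it has density

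$$\frac{\operatorname{Im}z}{\pi}\left(\frac1{|s-z|^2}-\frac1{|1-sz|^2}\right).$$

For $r\le s\le1$, the bracket is at least $1/(4s^2)-4$.

Bound $u_l(z)$ by its integral against this measure. Fatou's lemma applies because the $u_l$ are uniformly bounded above, and it gives

$$\bar u(z)\le|\operatorname{Im}z|\left(C-\frac{\gamma}{4\pi}\log\frac1r\right),$$

with $C$ independent of $r$. The same bound holds in the lower half-plane.

Fix $r$ so small that the bracket is at most $-1$. For points with $|z|\le r/2$, the normalized Poisson kernel of the disc of radius $r$ is at least $1/3$. A second use of subharmonicity and Fatou's lemma gives

$$\bar u(z)\le-\frac13\cdot\frac1{2\pi}\int_0^{2\pi}r|\sin\varphi|\,d\varphi=-\frac{2r}{3\pi}\qquad(|z|\le r/2).\qquad∎$$
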